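# A Short Proof of Approximate Sybil-Proofness for Information Propagation with Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the Propagation Reward Distribution Mechanism (PRDM) of Zheng, Ge, Li and Zhao, which shares a fixed budget among agents who work on a task and invite one another. Their main theorem says that, with referral rate $0<\beta\le 1/2$, fake identities multiply an agent's reward by at most $1/(1-\beta)$, provided that her capacity satisfies a "majority assumption". We give a short, self-contained proof that does not need this assumption. It combines one telescoping sum with a lower bound on what the attacker must leave to the other agents. The same argument gives incentive compatibility and parallel Sybil-proofness. We also show that the factor $1/(1-\beta)$ is the best possible for PRDM.

## 1 Introduction

The sponsor of a crowdsourcing task can reach more workers by paying participants to invite their friends. Such payments also encourage Sybil attacks, in which a worker divides her work among fake identities and collects fees for inviting herself. Zheng et al. [2024] designed PRDM to limit these attacks within a fixed budget. Their main result (their Theorem 5) is that PRDM is $\frac1{1-\beta}$-Sybil-proof when the attacker's capacity is small relative to the total contribution in her layer and the layers above it.

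The difficulty is that an attacker may arrange her identities in any graph and attach her real children anywhere in it. The original proof, which is the only one we know, bounds her two sources of income separately. Her own weight is handled by a rational-function computation for identities one layer down, which is then iterated. Her referral income is handled by considering the most favourable placement of her capacity and estimating a ratio. This second step needs the restriction on capacity.

We bound the *sum* of her own weight and the weight on which she earns referral fees. That sum cannot increase, whatever the shape of the attack. This has the following consequences for $0\le\beta\le1/2$.

- The main theorem follows from two short lemmas, with no induction on the attack, no search for a worst attack and no restriction on capacity. Agents invited directly by the sponsor cannot gain at all.
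- Incentive compatibility and parallel Sybil-proofness follow from the same lemmas by one more inequality.

**Related work.** Sybil attacks on referral rewards have been studied in multi-level marketing [Emek et al., 2011] and in transaction propagation [Babaioff et al., 2012]. Shi et al. [2020] distribute a fixed budget layer by layer, and Zhang et al. [2020] credit each layer with its marginal value over the earlier layers. Rewards that telescope over fake identities occur in the lottery trees of Douceur and Moscibroda [2007]. For a rescaled lottery tree, Zhao et al. [2018] evaluate the first participant's attack by subtracting everyone else's share from the total. Our proof uses both of these general ideas.

The model, the mechanism, formula (1) and the statements of Theorems 1–4 are due to Zheng et al. [2024]. So are the split of the attacker's income into two parts and the first inequality of our Lemma 2. Their proof of incentive compatibility also merges the two parts in one extremal case (their Equation (7)). What we add is the second inequality of Lemma 2 for arbitrary attacks, and a single argument for both inequalities. Every fact we use is proved below.

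Sections 2 and 3 recall the model and the mechanism. Section 4 contains the proofs, with the theorems numbered as in the original paper. Section 5 shows that the factor is tight, and Section 6 concludes.

## 2 The Model

There is a sponsor $s$ with budget $B>0$ and a finite set $N$ of agents. The type of agent $i$ is $t_i=(n_i,c_i)$, where $n_i\subseteq N$ is the set of children she can invite and $c_i>0$ is her capacity. Her report $t_i'=(n_i',c_i')$ specifies the children $n_i'\subseteq n_i$ she invites and her contribution $c_i'\in(0,c_i]$. The sponsor invites a fixed set $n_s$. We write $\mathbf t'=(t_i',\mathbf t_{-i}')$ for the report profile.

**Definition 1.** The invitations form a directed graph. The **depth** $dep(j)$ is the distance from $s$ to $j$ in this graph, and $j$ is **active** if her depth is finite. The **layer** $l_h$ consists of the agents of depth $h$. The set $p_j$ of **parents** of $j\in l_h$ consists of her inviters of depth $h-1$. In particular, $p_j=\{s\}$ for $j\in l_1$.

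A mechanism gives each agent a reward $r_i(\mathbf t')$, which is zero if she is inactive.

**Definition 2.** A mechanism is

- **individually rational** (IR) if rewards are always nonnegative;
- **incentive compatible** (IC) if $r_i(t_i,\mathbf t'_{-i})\ge r_i(t_i',\mathbf t'_{-i})$ always holds;
- **asymptotically budget balanced** (ABB) if the total reward tends to $B$ as the total contribution of the active agents tends to infinity.

**Definition 3.** In a **Sybil attack** $a_i$, agent $i$ takes part through a set of identities $\nu_i=\{i,i_1,\dots,i_m\}$, where $m\ge0$. The identities make positive contributions, and their reports satisfy
$$\sum_{j\in\nu_i}c_j'\le c_i,\qquad n_j'\subseteq n_i\cup\nu_i\quad\text{for all }j\in\nu_i .$$
Everything else is unchanged, except that an inviter of $i$ (possibly $s$) may also invite any of $i_1,\dots,i_m$. The attack is **parallel** if each of $i_1,\dots,i_m$ is invited by a parent of $i$.

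Allowing these extra invitations lets one definition cover both the general and the parallel attacks of Zheng et al. An ordinary misreport is an attack with $m=0$.

**Definition 4.** A mechanism is **$\gamma$-Sybil-proof** ($\gamma$-SP) if
$$\sum_{j\in\nu_i}r_j(a_i,\mathbf t'_{-i})\le\gamma\, r_i(t_i,\mathbf t'_{-i})$$
for every network, agent $i$, type $t_i$, profile $\mathbf t'_{-i}$ and attack $a_i$. It is **parallel Sybil-proof** (PSP) if this holds with $\gamma=1$ for all parallel attacks.

## 3 Propagation Reward Distribution Mechanism

PRDM has two parameters: a virtual contribution $c_s'=c_s>0$ for the sponsor and a referral rate $\beta\in[0,1/2]$. These ranges apply throughout the paper. Write $c'(S)=\sum_{j\in S}c_j'$, and put
$$C_0=c_s,\qquad C_h=c_s+c'(l_1\cup\dots\cup l_h)\quad(h\ge1).$$

> **Algorithm 1: PRDM** [Zheng et al., 2024]
>
> 1. Compute the nonempty layers $l_1,\dots,l_d$. Inactive agents have weight and reward $0$.
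> 2. ***Contribution phase.*** Set $B_1=B$. For $h=1,\dots,d$, give each $j\in l_h$ the weight $w_j=c_j'B_h/C_h$, and set $B_{h+1}=B_h-\sum_{j\in l_h}w_j$.
> 3. ***Propagation phase.*** Each $j\in l_1$ keeps $w_j$. Every other active agent $j$ keeps $(1-\beta)w_j$ and divides $\beta w_j$ among her parents in proportion to their contributions.
> 4. An agent's reward is what she keeps plus what she receives.

### 3.1 An Example of PRDM

Take the path $s\to1\to2\to3$ with contributions $1,8,2$, and let $B=180$, $c_s=1$ and $\beta=1/2$.

**Contribution phase:** We have $(C_1,C_2,C_3)=(2,10,12)$, so the weights are $(90,72,3)$.

**Propagation phase:** Agent 2 passes $36$ to agent 1, and agent 3 passes $1.5$ to agent 2. The rewards are $(126,\,37.5,\,1.5)$.

## 4 Properties of PRDM

We begin with the elementary properties and then turn to manipulations. Write $w(S)=\sum_{j\in S}w_j$ and $K=c_sB$. The contribution phase gives $B_{h+1}=B_hC_{h-1}/C_h$. Hence
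$$B_h=\frac{K}{C_{h-1}},\qquad w_j=\frac{K\,c_j'}{C_{h-1}C_h}\quad(j\in l_h).\tag{1}$$

**Theorem 1.** *PRDM is ABB.*

*Proof.* The propagation phase preserves the total, which is $B-B_{d+1}=B-K/C_d$. This tends to $B$ as $C_d\to\infty$. ∎

**Theorem 2.** *PRDM is IR.*

*Proof.* Every amount kept or received is nonnegative. ∎

The remaining theorems rest on two lemmas. The first says that a group of agents has the most weight when it occupies the top layers by itself. Define the increasing function
$$f(x)=B-\frac{K}{c_s+x}.$$

**Lemma 1.** *For every report profile and every set $S$ of agents, $w(S)\le f(c'(S))$. Equality holds if $S=l_1\cup\dots\cup l_h$ for some $h$.*

*Proof.* Let $x_0=c_s$ and $x_g=c_s+c'(S\cap(l_1\cup\dots\cup l_g))$, so that $x_g\le C_g$. By (1),
$$w(S)=\sum_{g=1}^d\frac{K(x_g-x_{g-1})}{C_{g-1}C_g}\le\sum_{g=1}^d\left(\frac K{x_{g-1}}-\frac K{x_g}\right)=B-\frac K{x_d}\le f(c'(S)).$$
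If $S=l_1\cup\dots\cup l_h$, then $x_g=C_g$ for $g\le h$, the later terms vanish, and $x_d=c_s+c'(S)$. Both inequalities are then equalities. ∎

Now fix an agent $i$, arbitrary reports $\mathbf t'_{-i}$ and an attack $a_i$. We compare the *truthful run* $(t_i,\mathbf t'_{-i})$, in which her only identity is $i$, with the *attack run* $(a_i,\mathbf t'_{-i})$. Quantities in the attack run carry a hat. Let $k=dep(i)$.

Take a path from $s$ in the attack run, rename every identity as $i$, and delete the steps from $i$ to itself. The result is a walk in the truthful run that is no longer than the path. Thus the attack decreases no agent's depth, and every identity has depth at least $k$. Since the identities contribute at most $c_i$ in total,
$$\hat C_h\le C_h\quad\text{for all }h.\tag{2}$$
If $k=\infty$, all identities are inactive and earn nothing, so we assume from now on that $k$ is finite.

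For $j\in N\setminus\{i\}$, the fraction of $j$'s referral payment that goes to the attacker in each run is
$$\alpha_j=\frac{c'(p_j\cap\{i\})}{c'(p_j)},\qquad \hat\alpha_j=\frac{\hat c'(\hat p_j\cap\nu_i)}{\hat c'(\hat p_j)}.$$
We set the fraction to $0$ in a run where $j$ is inactive. The attacker's *own weight* and *referred weight* are
$$W=w_i,\quad R=\sum_{j\in N\setminus\{i\}}\alpha_jw_j,\qquad\qquad \hat W=\hat w(\nu_i),\quad \hat R=\sum_{j\in N\setminus\{i\}}\hat\alpha_j\hat w_j .$$
Let $\hat r$ be the total reward of her identities. Put $\theta=1$ if $k=1$, and $\theta=1-\beta$ otherwise. The identities together retain at most their own weight, and they receive $\beta\hat R$ from other agents. Therefore
$$r_i=\theta W+\beta R,\qquad \hat r\le\hat W+\beta\hat R.\tag{3}$$

**Lemma 2.** *Every attack satisfies $\hat W\le W$ and $\hat W+\hat R\le W+R$.*

*Proof.* Let $L_h=\{j\in N\setminus\{i\}:dep(j)\le h\}$, with depths taken in the truthful run. For $h\ge k$, the set $L_h\cup\{i\}$ is the union of the first $h$ truthful layers. Applying Lemma 1 to both runs gives
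$$\hat W+\hat w(L_h)\le f\big(c_i+c'(L_h)\big)=W+w(L_h).\tag{4}$$

We claim that
$$(1-\hat\alpha_j)\,\hat w_j\ge(1-\alpha_j)\,w_j\quad\text{for all }j\in L_{k+1}.\tag{5}$$
If $p_j=\{i\}$, the right side is zero. Otherwise let $P=p_j\setminus\{i\}\neq\emptyset$. The nodes of $P$ have depth at most $k$, so their shortest paths from $s$ avoid $i$ and survive the attack. As no depth decreases, these nodes and $j$ keep their depths, and $P\subseteq\hat p_j$. Hence $\hat w_j\ge w_j$ by (1) and (2). Moreover, if $\hat\alpha_j>0$, then some identity is a parent of $j$. This forces $j\in n_i$ and $dep(j)=k+1$, so $i\in p_j$ and
$$\hat\alpha_j\le\frac{c_i}{c_i+c'(P)}=\alpha_j .$$
This proves (5).

For $j\in L_k$ we have $\alpha_j=0$, so (5) gives $\hat w_j\ge w_j$. Then (4) with $h=k$ gives $\hat W\le W$.

Finally, sum (5) over $L_{k+1}$ and subtract the result from (4) with $h=k+1$. Every $j$ with $\alpha_j>0$ or $\hat\alpha_j>0$ lies in $n_i\setminus\{i\}\subseteq L_{k+1}$, so what remains is $\hat W+\hat R\le W+R$. ∎

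**Theorem 3.** *PRDM is IC. More generally, $\hat r\le r_i$ for every attack in which no identity is a parent of another.*

*Proof.* In such an attack the identities retain at most $\theta\hat W$ of their own weight. This is trivial for $k=1$. For $k>1$, no identity is in the first layer, so each passes a $\beta$ fraction of its weight to agents outside $\nu_i$. Since $\beta\le1/2\le\theta$, Lemma 2 gives
$$\hat r\le\theta\hat W+\beta\hat R=(\theta-\beta)\hat W+\beta(\hat W+\hat R)\le\theta W+\beta R=r_i .$$
The case $m=0$ is IC. ∎

**Theorem 4.** *PRDM is PSP.*

*Proof.* The shortest paths to the parents of $i$ avoid $i$ and survive the attack. In a parallel attack every identity therefore has depth exactly $k$. None is a parent of another, and Theorem 3 applies. ∎

We now reach the main theorem.

**Theorem 5.** *For every $\beta\in[0,1/2]$, PRDM is $\frac1{1-\beta}$-SP, with no restriction on capacities. Moreover, an agent in the first layer cannot gain from any Sybil attack.*

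*Proof.* By (3) and Lemma 2,
$$\hat r\le\hat W+\beta\hat R=(1-\beta)\hat W+\beta(\hat W+\hat R)\le W+\beta R\le\frac{r_i}{\theta}.$$
Here $\theta=1$ in the first layer, and $\theta=1-\beta$ in every other layer. ∎

Zheng et al. state the factor $\frac1{1-\beta}$ under the **majority assumption**, which in our notation is
$$c_i\le\left(\frac1{\sqrt{1-\beta}}-1\right)(C_k-c_i).\tag{6}$$
Theorem 5 therefore contains their theorem.

### 4.1 Example

The following attack shows why we bound $W+R$ rather than $R$ alone.

**Example 1.** In Section 3.1, agent 2 has $W=72$ and $R=3$, and her capacity $8$ violates (6). Suppose she uses identities $2,a,b$ with contributions $1,1,6$. Identity 2 invites $3$ and $a$, and $a$ invites $b$. Then $(\hat C_1,\dots,\hat C_4)=(2,3,6,12)$, and (1) gives
$$\hat W=30+10+15=55,\qquad \hat R=20 .$$
Her referral income grows by a factor of $20/3$, well above $1/(1-\beta)=2$. However, she gives up exactly as much own weight as she gains in referred weight, since $\hat W+\hat R=75=W+R$. Her total reward rises only from $37.5$ to $50$.

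## 5 Discussion

The proof of Theorem 5 also gives the additive bound $\hat r-r_i\le(1-\theta)w_i$. In words, an attacker gains at most the fee that she would have paid to her parents. She can come arbitrarily close to saving this whole fee.

**Proposition 1.** *Let $0<\beta\le1/2$ and $\gamma<\frac1{1-\beta}$. Then PRDM is not $\gamma$-SP, even on networks where every agent satisfies (6).*

*Proof.* Take the path $s\to1\to2$, with $c_1$ and $c_2$ small enough relative to $c_s$ that both agents satisfy (6). The truthful reward of agent 2 is $(1-\beta)w_2$. Let her contribute $\varepsilon\in(0,c_2)$ and invite one fake identity that contributes $c_2-\varepsilon$. By the equality case of Lemma 1,
$$\hat W=f(c_1+c_2)-f(c_1)=w_2 .$$
The only payment that leaves her identities is $\beta\hat w_2$, which tends to $0$ with $\varepsilon$ by (1). Hence $\hat r/r_2\to\frac1{1-\beta}$. ∎

## 6 Conclusion

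In PRDM, no Sybil attack increases an agent's own weight, or the sum of her own and referred weights. For $0\le\beta\le1/2$, nonnegative combinations of these two inequalities give incentive compatibility, parallel Sybil-proofness and the tight factor $1/(1-\beta)$, without the majority assumption. Our results concern a single attacker, and we do not address the question of collusion raised by Zheng et al.
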